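# Exact Error Bounds of the Q-Function for Discounted Policy Iteration With Relative Errors and Bounded Initial Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies approximate policy iteration with relative errors in the critic and the actor for deterministic nonlinear systems. The error bound of Yan, Wang, Li, and Liu requires the optimal cost-to-go to be at most a finite multiple $\lambda$ of the utility, and it requires a one-step inequality between successive critics. We remove both requirements when the discount factor $\gamma$ is below one and the initial policy has bounded cost on an invariant state set. A recursion for functions of one variable bounds every iterate, for every $\lambda$ including $\lambda=\infty$. Among systems with nonnegative utility, this bound is attained at every iteration. If the combined error factor satisfies $\kappa<1+(1-\gamma)^2/\gamma$, the error stays bounded and has an explicit limiting bound that does not involve $\lambda$. This threshold is exact for all $\lambda\ge1/(1-\gamma)$. As the optimal cost tends to zero, the limiting bound tends to a positive floor that, for fixed $\gamma$, is exponentially small in $1/(\kappa-1)$. Under the one-step inequality, we also obtain a bound that contains the earlier theorem.**

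***Index Terms*—Adaptive dynamic programming (ADP), discount factor, error analysis, policy iteration, Q-function.**

## I. Introduction

Optimal feedback laws for nonlinear systems can rarely be computed exactly. Adaptive dynamic programming (ADP) therefore represents the cost and the controller by function approximators. In its action-dependent form, a critic estimates the Q-function of the current policy and an actor minimizes that estimate, so no system model is needed. Both steps are inexact, and their errors are passed on to later iterations.

For absolute errors, this propagation is well understood. Bertsekas and Tsitsiklis [1, Prop. 6.2] bounded the loss of approximate policy iteration by a multiple of $(1-\gamma)^{-2}$ times the error, and gave a tight example. Lesner and Scherrer [2] extended the example to modified policy iteration. Munos [3] treated weighted quadratic norms. Scherrer and Lesner [4] and Weisz *et al.* [5] saved one factor $(1-\gamma)^{-1}$ by changing the algorithm. A uniform bound, however, allows the same loss at every state, and so says little near an equilibrium.

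Relative errors are better suited to regulation problems. Their analysis goes back to Lincoln and Rantzer [6], who used the inequality $V^*(f(x,u))\le\lambda U(x,u)$. Liu and Wei [7] and Liu *et al.* [8] applied it to ADP. Yan *et al.* [9, Th. 2] treated the discounted Q-function. They assumed that $\lambda$ is finite and that each critic is at most $\bar\epsilon$ times the Bellman update of its predecessor. For $\bar\epsilon<1+1/\lambda$, they obtained the limiting bound $\bar\epsilon Q^*/(1+\lambda-\bar\epsilon\lambda)$. In related work, Heydari [10] studied value iteration with errors bounded by a multiple of the utility. De Brusse *et al.* [11] proved stability and near-optimality for exact discounted policy iteration. Hansson and Wahlberg [12] gave state-dependent bounds for a single approximately greedy policy.

Three difficulties remain in [9]. The bound makes no use of the discount factor. A finite $\lambda$ need not exist, even for a smooth system with a positive definite utility on a compact set (Section V). Finally, the one-step inequality is derived from a monotonicity property of exact policy iteration, which approximation errors can destroy (Remark 5).

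In this paper, we take $\gamma<1$ and assume that the initial policy has bounded cost. We first strengthen [9, Th. 2] under its own one-step inequality. We then drop that inequality and determine the exact worst-case bound from the critic and actor errors, with or without a finite $\lambda$. Without $\lambda$, we find the limit of this bound explicitly. Exactness refers to the class of systems in Section II, in which policies need not be continuous or stabilizing. We are not aware of an earlier exact state-dependent bound for this discounted problem.

Section II formulates the problem. Section III proves the error bounds, and Section IV shows that they are attained. Section V evaluates them for an example, and Section VI concludes.

## II. Problem Formulation

Consider the deterministic system

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\Omega,\quad u_k\in\mathcal U(x_k), \tag{1}$$

where $\mathcal U(x)$ is a nonempty set of controls that keep the state in $\Omega$. The cost is

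$$J=\sum_{k=0}^\infty\gamma^kU(x_k,u_k),\qquad 0\le U<\infty,\quad 0<\gamma<1. \tag{2}$$

The utility $U$ may be unbounded. A policy is any map $\mu$ with $\mu(x)\in\mathcal U(x)$. Let $V^\mu$ be its cost, and let $V^*$ be the infimum of (2) over all control sequences. With $x^+=f(x,u)$, the Q-functions are

$$Q^\mu(x,u)=U(x,u)+\gamma V^\mu(x^+),\qquad Q^*(x,u)=U(x,u)+\gamma V^*(x^+). \tag{3}$$

They satisfy $V^\mu(x)=Q^\mu(x,\mu(x))$ and $V^*(x)=\inf_uQ^*(x,u)$.

*Assumption 1:* The cost $V^{\mu_0}$ of the initial policy is bounded on $\Omega$.

*Remark 1:* Assumption 1 holds whenever $\Omega$ is compact and $U$ and $\mu_0$ are continuous. These are standing conditions in [9].

Fix a finite $K>0$ with $V^*\le K$. Fix also a continuous nondecreasing function $E_0:[0,K]\to[0,\infty)$, with $E_0(v)/v$ nonincreasing on $(0,K]$, such that

$$V^{\mu_0}\le V^*+E_0(V^*). \tag{4}$$

A constant $E_0$ is always available. The condition $Q^{\mu_0}\le\beta Q^*$ of [9] has the counterpart $E_0(v)=(\beta-1)v$.

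Let $\lambda\in(0,\infty]$ satisfy

$$\lambda^{-1}V^*(f(x,u))\le U(x,u)\quad\text{for all }x,u. \tag{5}$$

For finite $\lambda$, this is [9, Assumption 1]. For $\lambda=\infty$, we set $\lambda^{-1}=0$, and (5) holds for every system. Define

$$\tau(q)=\min\Big\{K,\ \frac{q}{\gamma+\lambda^{-1}}\Big\},\qquad q\ge0. \tag{6}$$

Superscripts on maps such as $\tau$ denote iterates.

*Lemma 1:* Let $e:[0,K]\to[0,\infty)$ be nondecreasing and let $h:[0,\infty)\to[0,\infty)$ be continuous.

1) If $W\le V^*+e(V^*)$, then $U(x,u)+\gamma W(x^+)\le Q^*(x,u)+\gamma e(\tau(Q^*(x,u)))$.
2) If $Q\le h(Q^*)$, then $\inf_uQ(x,u)\le h(V^*(x))$.

*Proof:* By (3) and (5), $Q^*(x,u)\ge(\gamma+\lambda^{-1})V^*(x^+)$. Hence $V^*(x^+)\le\tau(Q^*(x,u))$, which gives 1). For 2), take controls along which $Q^*(x,u)\to V^*(x)$. ∎

A *run* of approximate policy iteration is a sequence of critics $\hat Q_i$ and policies $\mu_i$, $i\ge0$, such that

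$$\underline\delta\,Q^{\mu_i}\le\hat Q_i\le\bar\delta\,Q^{\mu_i}, \tag{7}$$

$$\hat Q_i(x,\mu_{i+1}(x))\le\bar\sigma\inf_u\hat Q_i(x,u), \tag{8}$$

where $0<\underline\delta\le1\le\bar\delta$ and $\bar\sigma\ge1$. We put $\kappa=\bar\sigma\bar\delta/\underline\delta$ and assume $\kappa>1$. Conditions (7) and (8) imply

$$Q^{\mu_i}(x,\mu_{i+1}(x))\le\kappa\inf_uQ^{\mu_i}(x,u). \tag{9}$$

Condition (7) is the critic condition of [9]. The actor condition of [9] is somewhat weaker than (8) and is treated in Remark 4.

## III. Error Bounds for Policy-Iteration-Based ADP

### A. Error Bound Under the One-Step Inequality

In this subsection only, we replace (7) and (8) by the hypothesis of [9, Th. 2]: for some $\bar\epsilon\ge1$,

$$\hat Q_{i+1}(x,u)\le\bar\epsilon\Big[U(x,u)+\gamma\inf_{u^+}\hat Q_i(x^+,u^+)\Big]. \tag{10}$$

For $a\ge1$, $0<b<1$, and $m>0$, define

$$\Phi_{a,b}(y,m)=y+(a-1)\sum_{k=0}^\infty\min\{a^ky,\ b^km\}. \tag{11}$$

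This function is continuous and nondecreasing in $(y,m)$.

*Lemma 2:* For $0\le y\le m$,

$$\Phi_{a,b}(y,m)\le\frac{a-b}{1-b}\,m\Big(\frac ym\Big)^{\ln(1/b)/\ln(a/b)}. \tag{12}$$

At $y=(b/a)^nm$, $n=0,1,\dots$, both sides equal $b^nm(a-b)/(1-b)$.

*Proof:* At such a point, $y$ and the terms with $k<n$ add up to $a^ny=b^nm$. The other terms add up to $(a-1)b^nm/(1-b)$. This gives the stated equality. Between consecutive such points, the left side of (12) is affine and the right side is concave. Both sides vanish at zero. ∎

*Theorem 1:* Let $V^*\le K$, and let (5) and (10) hold. Suppose $\inf_u\hat Q_0(\cdot,u)\le V^*+E_0(V^*)$. Then, for $i\ge1$,

$$\hat Q_i\le Q^*+(\bar\epsilon-1)\sum_{k=0}^{i-1}(\bar\epsilon\gamma)^k\tau^k(Q^*)+(\bar\epsilon\gamma)^iE_0(\tau^i(Q^*)). \tag{13}$$

In particular, the following hold.

1) If $\lambda<\infty$, $E_0(v)=(\beta-1)v$, and $\bar\epsilon<1+1/(\gamma\lambda)$, then
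$$\limsup_{i\to\infty}\hat Q_i\le\frac{\bar\epsilon}{1+\gamma\lambda-\bar\epsilon\gamma\lambda}\,Q^*. \tag{14}$$
2) If $\bar\epsilon<1/\gamma$, then for any $\lambda\le\infty$, wherever $Q^*\le K$,
$$\limsup_{i\to\infty}\hat Q_i\le\frac{\bar\epsilon(1-\gamma)}{1-\bar\epsilon\gamma}\,K\Big(\frac{Q^*}{K}\Big)^{1-\ln\bar\epsilon/\ln(1/\gamma)}. \tag{15}$$

Inequalities (13) and (14) also hold when $\gamma=1$ or $K=\infty$, provided that $V^*$ is finite.

*Proof:* Put $e_0=E_0$ and $e_{i+1}(q)=(\bar\epsilon-1)q+\bar\epsilon\gamma e_i(\tau(q))$. These functions are continuous and nondecreasing. Suppose $\inf_u\hat Q_i\le V^*+e_i(V^*)$. Then (10) and Lemma 1 give $\hat Q_{i+1}\le Q^*+e_{i+1}(Q^*)$, and hence $\inf_u\hat Q_{i+1}\le V^*+e_{i+1}(V^*)$. Expanding $e_i$ proves (13).

For 1), let $\rho=\gamma\lambda/(1+\gamma\lambda)$. Since $\gamma^k\tau^k(q)\le\rho^kq$,

$$\hat Q_i\le\Big[1+(\bar\epsilon-1)\sum_{k=0}^{i-1}(\bar\epsilon\rho)^k+(\beta-1)(\bar\epsilon\rho)^i\Big]Q^*. \tag{16}$$

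As $\bar\epsilon\rho<1$, the limit is (14). So far, neither $\gamma<1$ nor $K<\infty$ has been used.

For 2), use $\tau^k(q)\le\min\{\gamma^{-k}q,K\}$ for $q\le K$. The last term of (13) tends to zero, and the rest is at most $\Phi_{\bar\epsilon,\bar\epsilon\gamma}(Q^*,K)$. Lemma 2 gives (15). ∎

*Remark 2:* With $\hat Q_0=Q^{\mu_0}\le\beta Q^*$, the upper bounds of [9, Th. 2] follow from (16), because $\rho\le\lambda/(1+\lambda)$. Part 1) is the argument of [6] and [9] with the discount retained. Part 2) needs neither a finite $\lambda$ nor a finite $\beta$.

### B. Error Bound From the Critic and Actor Errors

We now return to (7) and (8), and do not assume (10). For a function $h$ on $[0,K]$, define

$$(\mathcal Sh)(q)=q-\gamma\tau(q)+\gamma h(\tau(q)),\qquad q\ge0.$$

Starting from $\psi_0(v)=v+E_0(v)$, define for $v\in[0,K]$

$$\chi_i=\mathcal S\psi_i, \tag{17}$$

$$\pi_i(v)=\max\big\{z\in[0,K]:\ \lambda^{-1}z+\gamma\chi_i(z)\le\kappa\chi_i(v)\big\}, \tag{18}$$

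$$\psi_{i+1}(v)=\chi_i(v)+(\kappa-1)\sum_{k=0}^\infty\gamma^k\chi_i(\pi_i^k(v)). \tag{19}$$

These functions are well defined. Suppose $\psi_i(v)-v$ is continuous, nonnegative, and nondecreasing. Then so is $\chi_i(q)-q$. The left side of the constraint in (18) is continuous and strictly increasing in $z$, and $z=0$ is feasible. Thus $\pi_i$ is continuous and nondecreasing, and the constraint is an equality at $z=\pi_i(v)$ whenever $\pi_i(v)<K$. The series in (19) converges uniformly, so $\psi_{i+1}(v)-v$ has the same three properties.

*Theorem 2:* Let Assumption 1, (4), and (5) hold, with $\lambda\in(0,\infty]$. For every run and every $i\ge0$,

$$V^{\mu_i}\le\psi_i(V^*),\qquad Q^{\mu_i}\le\chi_i(Q^*),\qquad \underline\delta Q^*\le\hat Q_i\le\bar\delta\chi_i(Q^*). \tag{20}$$

The first two inequalities hold for every policy sequence that starts from $\mu_0$ and satisfies (9).

*Proof:* The first inequality implies the second by Lemma 1, and the third then follows from (7). The first holds for $i=0$ by (4). Suppose it holds for $i$.

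Put $Y(x)=\inf_uQ^{\mu_i}(x,u)$. Then $Y\le V^{\mu_i}$, and Lemma 1 gives $Y\le\chi_i(V^*)$. Let $(x_k)$ be a trajectory of $\mu_{i+1}$ with utilities $U_k$, and write $Y_k=Y(x_k)$. By (9),

$$U_k+\gamma Y_{k+1}\le U_k+\gamma V^{\mu_i}(x_{k+1})\le\kappa Y_k. \tag{21}$$

Let $v_k=\pi_i^k(V^*(x_0))$. We claim that

$$Y_k\le\chi_i(v_k)\quad\text{for all }k. \tag{22}$$

This is true for $k=0$. Suppose it is true for $k$. If $V^*(x_{k+1})\le v_{k+1}$, the claim for $k+1$ follows from $Y\le\chi_i(V^*)$. Otherwise, $v_{k+1}<V^*(x_{k+1})\le K$, so the constraint in (18) is an equality. Then (21) and (5) give

$$\lambda^{-1}v_{k+1}+\gamma\chi_i(v_{k+1})=\kappa\chi_i(v_k)\ge U_k+\gamma Y_{k+1}\ge\lambda^{-1}v_{k+1}+\gamma Y_{k+1}.$$

This proves (22).

We finish with the usual telescoping step, as in [1] and [12]. Multiplying (21) by $\gamma^k$ and summing gives

$$\sum_{k=0}^{n-1}\gamma^kU_k\le Y_0+(\kappa-1)\sum_{k=0}^{n-1}\gamma^kY_k-\gamma^nY_n\le\psi_{i+1}(V^*(x_0)).$$

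Letting $n\to\infty$ completes the induction. ∎

### C. Explicit Error Bound Without $\lambda$

Take $\lambda=\infty$, which is permitted for every system, and write $\Phi=\Phi_{\kappa,\gamma}$. Let $\theta=\gamma(\kappa-\gamma)/(1-\gamma)$. Then $\theta<1$ is equivalent to

$$\kappa<1+\frac{(1-\gamma)^2}{\gamma}. \tag{23}$$

Under (23), put

$$d=\frac{(\kappa-1)K}{(1-\gamma)^2-\gamma(\kappa-1)},\qquad m=K+\gamma d,\qquad M=K+d,$$

$$\alpha=\frac{\ln(1/\gamma)}{\ln(\kappa/\gamma)},\qquad \nu=\frac{\ln(1/\theta)}{\ln\kappa}.$$

Direct substitution shows that $\Phi(m,m)=m(\kappa-\gamma)/(1-\gamma)=M$ and $\gamma M=\theta m$. Define

$$\psi(v)=\begin{cases}\Phi(v+\gamma d,\ m),&\gamma K\le v\le K,\\ \Phi(\gamma\psi(v/\gamma),\ m),&0<v\le\gamma K.\end{cases} \tag{24}$$

The two formulas agree at $\gamma K$, and they determine each $\psi(v)$ in finitely many steps. The resulting function is continuous and increasing. We extend it by $\psi(0)=\lim_{v\downarrow0}\psi(v)$. Finally, let $\chi=\mathcal S\psi$, that is,

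$$\chi(q)=\gamma\psi(q/\gamma)\ \ \text{for }q\le\gamma K,\qquad \chi(q)=q+\gamma d\ \ \text{for }q\ge\gamma K. \tag{25}$$

Thus $\psi=\Phi(\chi,m)\ge\chi$ on $[0,K]$.

*Theorem 3:* Let Assumption 1, (4), and (23) hold. Then every run has the following properties.

1) For every $i$, $V^{\mu_i}-V^*\le d_i$ and $Q^{\mu_i}-Q^*\le\gamma d_i$, where $d_i=d+\theta^i(E_0(K)-d)$.
2) At every state and control,
$$\limsup_{i\to\infty}V^{\mu_i}\le\psi(V^*),\qquad\limsup_{i\to\infty}Q^{\mu_i}\le\chi(Q^*),\qquad\limsup_{i\to\infty}\hat Q_i\le\bar\delta\chi(Q^*). \tag{26}$$

The function $\psi$ satisfies the following estimates.

3) For $n=0,1,\dots$,
$$\psi(\gamma^nK)\le M\gamma^{\nu(1-\alpha^n)},\qquad\text{and}\qquad M\gamma^{\nu+1}\le\psi(0)\le M\gamma^\nu. \tag{27}$$
4) For $0<v\le K$,
$$\psi(v)\le\frac MK\,v\,\exp\Big[\frac{\kappa-1}{(1-\gamma)^2}\Big(1+\ln\frac Kv\Big)^2\Big]. \tag{28}$$

*Proof:* We prove the four parts in order.

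1) Let $d_i=\psi_i(K)-K$ and $m_i=\chi_i(K)=K+\gamma d_i$. Since $\lambda=\infty$, (18) gives $\chi_i(\pi_i(v))=\min\{\kappa\chi_i(v)/\gamma,\ m_i\}$. Therefore (19) becomes

$$\psi_{i+1}(v)=\Phi(\chi_i(v),m_i). \tag{29}$$

At $v=K$, this reads

$$d_{i+1}=\theta d_i+\frac{(\kappa-1)K}{1-\gamma}, \tag{30}$$

whose solution is the stated sequence. Since $\psi_i(v)-v\le d_i$, the claim follows from Theorem 2 and (3).

2) We have $d_i\to d$ and $m_i\to m$. On $[\gamma K,K]$, $\chi_i(v)=v+\gamma d_i$, so (29) gives $\psi_i\to\psi$ there. For $v\le\gamma K$, $\chi_i(v)=\gamma\psi_i(v/\gamma)$. Induction over the intervals $[\gamma^{n+1}K,\gamma^nK]$ now gives $\psi_i\to\psi$ on $(0,K]$. By monotonicity, $\limsup_i\psi_i(0)\le\psi(0)$. Thus (26) follows from (20).

3) Let $p_n=\psi(\gamma^nK)/M$, so that $p_0=1$. By (24), Lemma 2, and $\gamma M=\theta m$, we have $p_{n+1}\le(\theta p_n)^\alpha$. Hence

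$$p_n\le\theta^{\alpha(1-\alpha^n)/(1-\alpha)}=\gamma^{\nu(1-\alpha^n)}.$$

Letting $n\to\infty$ gives the upper bound on $\psi(0)$.

For the lower bound, let $N=\lceil\nu\rceil$ and $w=\gamma^NM$. Since $\theta=\kappa^{-\nu}\ge\kappa^{-N}$, we have $\gamma w\ge(\gamma/\kappa)^Nm$. The equality case of Lemma 2 gives $\Phi(\gamma w,m)\ge w$. Starting from $\psi(K)=M\ge w$, we obtain $\psi(\gamma^nK)\ge w$ for all $n$. Therefore $\psi(0)\ge w\ge M\gamma^{\nu+1}$.

4) On $[\gamma K,K]$, $\chi(v)/v=1+\gamma d/v\ge m/K$. For smaller $v$, $\chi(v)\ge\gamma\chi(v/\gamma)$. Hence $m/\chi(v)\le K/v$ on all of $(0,K]$.

Put $c=(\kappa-1)/(1-\gamma)$, $\ell=\ln(1/\gamma)\ge1-\gamma$, and $L=\ln(K/v)$. Then $M/m=1+c$ and $1-\alpha\le c$. Lemma 2 gives

$$\ln\frac{\psi(v)}{\chi(v)}\le\ln\frac Mm+(1-\alpha)\ln\frac m{\chi(v)}\le c(1+L).$$

Also, $\chi(v)/v$ is a convex combination of $1$ and $\psi(\tau(v))/\tau(v)\ge1$, so it is at most the latter. Apply these two estimates along $v,\tau(v),\tau^2(v),\dots$ until $K$ is reached. This yields

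$$\ln\frac{\psi(v)}v\le\ln\frac MK+c\sum_{0\le k<L/\ell}(1+L-k\ell).$$

The sum is at most $1+L+\ell^{-1}\int_0^L(1+t)\,dt\le(1+L)^2/(1-\gamma)$, which proves (28). ∎

*Remark 3:* Part 1) is what the classical argument of [1, Prop. 6.2] yields when (9) is treated as an absolute error of size $(\kappa-1)m_i$. It allows a loss of order $\kappa-1$ at every state. The improvement over that bound lies in parts 2)–4). By (27), for fixed $\gamma$,

$$\psi(0)=K\exp\Big[-(1+o(1))\frac{\ln^2\gamma}{\kappa-1}\Big]\qquad\text{as }\kappa\downarrow1. \tag{31}$$

*Remark 4:* In [9], the actor condition is imposed one transition earlier:

$$U(x,u)+\gamma\hat Q_i(x^+,\mu_{i+1}(x^+))\le\bar\sigma\Big[U(x,u)+\gamma\inf_{u^+}\hat Q_i(x^+,u^+)\Big].$$

Together with (7), this implies the same inequality with $Q^{\mu_i}$ and $\kappa$ in place of $\hat Q_i$ and $\bar\sigma$. That inequality is (9) for the system with state $(x,u)$, control $u^+$, and utility $U(x,u)$. The value functions of this system are the Q-functions of (1). Suppose that $Q^{\mu_0}$ is bounded, $K\ge\sup Q^*$, and (23) holds. The first bound in (26) uses only (9), so it gives $\limsup_iQ^{\mu_i}\le\psi(Q^*)$ under the error conditions of [9].

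## IV. Systems Attaining the Error Bounds

The construction below extends the chain of [1, Example 6.4] and [2], in which the $i$th policy errs only at the $i$th state. We replace each state by an interval of cost levels and let the erroneous control move along that interval. The main task is to show that this control does not become attractive too early. For this we use an order relation.

Let $I(v)=v$. For continuous functions $g,h\ge I$ on $[0,K]$, write $g\preceq h$ if $h-g$ is nonnegative and nondecreasing, and $g/h$ is nondecreasing on $(0,K]$. This relation is transitive. Put

$$r_i(v)=\kappa\chi_i(v)-\gamma\chi_i(\pi_i(v)).$$

By (18), $r_i(v)\ge\lambda^{-1}\pi_i(v)\ge0$.

*Lemma 3:* The following hold for every $i\ge0$.

1) If $I\preceq g\preceq h$, then $I\preceq\mathcal Sg\preceq\mathcal Sh$.
2) $I\preceq\chi_i\preceq\psi_{i+1}$, and $\mathcal S^n\psi_i\preceq\chi_{i+n-1}$ for $n\ge1$.
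3) If $g\preceq\chi_i$, then $r_i(v)+\gamma g(\pi_i(v))\ge g(v)$ on $[0,K]$.

*Proof:* 1) The difference $\mathcal Sh-\mathcal Sg=\gamma(h-g)\circ\tau$ is nonnegative and nondecreasing. For $v>0$ and $z=\tau(v)$,

$$1-\frac{\mathcal Sg(v)}{\mathcal Sh(v)}=\Big(1-\frac{g(z)}{h(z)}\Big)\Big/\Big(1+\frac{v-\gamma z}{\gamma z}\cdot\frac z{h(z)}\Big).$$

The numerator is nonnegative and nonincreasing in $v$. The denominator is nondecreasing, because $v/\tau(v)\ge\gamma$ is nondecreasing and $I\preceq h$. Hence $\mathcal Sg\preceq\mathcal Sh$. Applying this to the pair $I,g$ and using $\mathcal SI=I$ gives $I\preceq\mathcal Sg$.

2) The conditions on $E_0$ give $I\preceq\psi_0$. Suppose $I\preceq\psi_i$. Then $I\preceq\chi_i$ by 1). For $v>0$, we have $z=\pi_i(v)>0$, and (18) gives

$$R(v):=\frac{\chi_i(z)}{\chi_i(v)}=\min\Big\{\frac{\kappa}{\gamma+\lambda^{-1}z/\chi_i(z)},\ \frac{\chi_i(K)}{\chi_i(v)}\Big\}.$$

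Both entries are nonincreasing in $v$. Thus $\chi_i(\pi_i^k(v))/\chi_i(v)=\prod_{l<k}R(\pi_i^l(v))$ is nonincreasing. By (19), $\psi_{i+1}/\chi_i$ is nonincreasing, while $\psi_{i+1}-\chi_i$ is nonnegative and nondecreasing. So $\chi_i\preceq\psi_{i+1}$, and transitivity gives $I\preceq\psi_{i+1}$.

The last assertion is an equality for $n=1$. It passes from $n$ to $n+1$ by applying 1) to $\mathcal S^n\psi_i\preceq\chi_{i+n-1}\preceq\psi_{i+n}$.

3) Let $D=\chi_i-g$ and $z=\pi_i(v)$. The claim is equivalent to

$$\gamma D(z)\le D(v)+(\kappa-1)\chi_i(v).$$

If $z\le v$, this holds because $D$ is nonnegative and nondecreasing. If $z>v$, then $\kappa\chi_i(v)\ge\gamma\chi_i(z)>0$. The ratio $D/\chi_i$ is nonincreasing on $[v,K]$, by continuity if $v=0$. Therefore

$$\gamma D(z)\le\gamma\chi_i(z)\frac{D(v)}{\chi_i(v)}\le\kappa D(v)\le D(v)+(\kappa-1)\chi_i(v).\qquad∎$$

*Theorem 4:* Let $\gamma$, $K$, and the error constants be as in Section II.

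1) For every $\lambda\in(0,\infty]$ and every $E_0$ as in Section II, there are a system with two controls and a run that satisfy $V^*\le K$, (4), and (5), and have the following property. For every $i\ge0$ and $v\in[0,K]$, some state–control pair has
$$Q^*=v,\qquad Q^{\mu_i}=\chi_i(v),\qquad\hat Q_i=\bar\delta\chi_i(v).$$
2) If $\lambda=\infty$ and (23) holds, there are a system with two controls and a run that satisfy $V^*\le K$ and Assumption 1, and have the following property. For every $v\in[0,K]$, some fixed pair has $Q^*=v$, $\limsup_iQ^{\mu_i}=\chi(v)$, and $\limsup_i\hat Q_i=\bar\delta\chi(v)$.

*Proof:* 1) The states are the pairs $(j,v)$, with layer $j=0,1,\dots$ and level $v\in[0,K]$, together with a cost-free absorbing state $o$ of level zero. The transitions are as follows.

| State | Control | Utility | Next state |
|---|---|---|---|
| $(0,v)$ | $0$ | $v$ | $o$ |
| $(0,v)$ | $1$ | $\psi_0(v)$ | $o$ |
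| $(j,v)$, $j\ge1$ | $0$ | $v-\gamma\tau(v)$ | $(j-1,\tau(v))$ |
| $(j,v)$, $j\ge1$ | $1$ | $r_{j-1}(v)$ | $(j,\pi_{j-1}(v))$ |

Every transition from a level $v$ to a level $v^+$ satisfies $U+\gamma v^+\ge v$, with equality for control $0$. For the last row, this is Lemma 3, part 3), with $g=I$. The levels are bounded, so telescoping gives $V^*(j,v)=v$. Condition (5) now follows from (6) and (18).

Let $\mu_i$ use control $1$ on layer $i$ and control $0$ elsewhere. Then

$$V^{\mu_i}(j,v)=\begin{cases}v,&j<i,\\ (\mathcal S^{j-i}\psi_i)(v),&j\ge i.\end{cases} \tag{32}$$

Indeed, for $j=i\ge1$, the sum $\sum_k\gamma^kr_{i-1}(\pi_{i-1}^k(v))$ telescopes to $\psi_i(v)$ by (19). The other cases follow from the table.

Since $\tau(v)\le v/\gamma$, the two monotonicity conditions on $E_0$ give $\gamma E_0(\tau(v))\le E_0(v)$. Hence $\mathcal S^j\psi_0\le\psi_0$ for all $j$, and (4) holds.

We next verify (9) at $x=(j,v)$.

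- If $j\le i$, then $Q^{\mu_i}(x,0)=v=V^*(x)$, so control $0$ is a minimizer.
- If $j=i+1$, then $Q^{\mu_i}(x,0)=\chi_i(v)$ and $Q^{\mu_i}(x,1)=\kappa\chi_i(v)$, so control $1$ satisfies (9).
- If $j>i+1$, let $g=\mathcal S^{j-i}\psi_i$. Then $Q^{\mu_i}(x,0)=g(v)$ and $Q^{\mu_i}(x,1)=r_{j-1}(v)+\gamma g(\pi_{j-1}(v))$. By Lemma 3, $g\preceq\chi_{j-1}$, so control $0$ is a minimizer.

Finally, set $\hat Q_i(x,u)=\underline\delta Q^{\mu_i}(x,u)$ for $u=\mu_{i+1}(x)$, and $\hat Q_i(x,u)=\bar\delta Q^{\mu_i}(x,u)$ for the other control. Then (7) holds, and (9) gives (8). The required pair is $((i+1,v),0)$.

2) Passing to the limit in $I\preceq\psi_i$ gives $I\preceq\psi$, so we may take $\psi_0=\psi$. By (29), the recursion is then stationary: $\psi_i=\psi$, $\chi_i=\chi$, and $\pi_i$ and $r_i$ do not depend on $i$.

Use two layers $j\in\{0,1\}$, both governed by the last two rows of the table, with indices read modulo 2. As before, $V^*(j,v)=v$. Let $\mu_i$ use control $1$ exactly on layer $i\bmod2$. Its cost is $\psi(v)$ on that layer and $\chi(v)$ on the other.

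On layer $i\bmod2$, controls $0$ and $1$ have the Q-values $\mathcal S\chi(v)$ and $\psi(v)$, and $\mathcal S\chi\le\chi\le\psi$. On the other layer, they have the Q-values $\chi(v)$ and $\kappa\chi(v)$. Hence (9) holds. Define the critics as in 1). At the pair $((1,v),0)$, we have $Q^{\mu_i}=\chi(v)$ and $\hat Q_i=\bar\delta\chi(v)$ for all even $i$. Together with (26), this proves the claim. ∎

*Corollary 1:* Fix $\gamma$, the error constants, and $\lambda\in[1/(1-\gamma),\infty]$. The sequence $\sup_{x,u}(Q^{\mu_i}-Q^*)$ is bounded for every system and run satisfying Assumption 1 and (5) if and only if (23) holds. If (23) fails, the sequence can tend to infinity even when $\mu_0$ is optimal.

*Proof:* Sufficiency is Theorem 3. For necessity, $\lambda^{-1}\le1-\gamma$ gives $\tau(K)=K$. It also gives $\pi_i(K)=K$, because $\lambda^{-1}K\le(\kappa-\gamma)\chi_i(K)$. Hence $d_i=\psi_i(K)-K$ again obeys (30). If $\theta\ge1$, then $\chi_i(K)-K=\gamma d_i\to\infty$. Now apply Theorem 4, part 1), with $E_0=0$. ∎

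*Remark 5:* For the systems of Section II, conditions (5), (7), and (8) do not imply (10) with $\bar\epsilon=\bar\sigma\bar\delta$, which is the value used in [9]. Take $\lambda=1/(1-\gamma)$, $\underline\delta=\bar\sigma=1$, and $1+(1-\gamma)^2/\gamma\le\bar\delta<1/\gamma$. In the run used for Corollary 1, the critics grow without bound on the pairs with $Q^*\le K$. If (10) held, (13) would bound them uniformly. This does not contradict [9, Th. 2], where (10) is a hypothesis.

## V. Example Study

Consider

$$f(x,u)=\begin{bmatrix}x_2\\ \sin(x_1+u)\end{bmatrix},\qquad U(x,u)=x_1^2+x_2^4+u^2,$$

with $\Omega=[-1,1]^2$, $u\in\mathbb R$, and $\gamma=0.9$. The dynamics are smooth and the utility is positive definite. The policy $\mu_0(x)=-x_1$ reaches the origin in two steps, and

$$V^{\mu_0}(x)=2x_1^2+x_2^4+2\gamma x_2^2\le4.8.$$

At $x=[0,t]^{\mathsf T}$ and $u=0$, we have $U=t^4$, whereas $V^*(x^+)\ge t^2$. Hence no finite $\lambda$ satisfies (5), and [9, Th. 2] does not apply. Theorem 3 applies with $K=4.8$ whenever $\kappa<1+1/90$.

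The table lists rounded values of the limiting bounds, divided by $K$. They are computed from the formulas of Theorem 3 and are not simulation results.

| $\kappa$ | Uniform bound $d$ on $V^{\mu_i}-V^*$ | Bound (27) on $V^{\mu_i}$ where $V^*\le\gamma^{100}K$ | Bound (27) on $\psi(0)$ |
|---|---|---|---|
| $1.005$ | $0.91$ | $0.58$ | $0.58$ |
| $1.002$ | $0.24$ | $2.7\times10^{-2}$ | $1.4\times10^{-2}$ |
| $1.001$ | $0.11$ | $2.4\times10^{-3}$ | $4.8\times10^{-5}$ |
| $1.0005$ | $0.052$ | $3.6\times10^{-4}$ | $6.8\times10^{-10}$ |

For small errors, halving $\kappa-1$ roughly halves the uniform bound, but it roughly doubles the exponent of the floor, in agreement with (31).

## VI. Conclusion

For deterministic problems with $\gamma<1$ and bounded initial cost, we determined the exact worst-case Q-function of policy iteration with relative critic and actor errors. Neither a finite $\lambda$ nor a one-step inequality is needed. The error remains bounded when $\kappa<1+(1-\gamma)^2/\gamma$, and this threshold cannot be raised when $\lambda\ge1/(1-\gamma)$. Without $\lambda$, the limiting bound has an exponentially small floor, which is attained.

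These results concern cost and do not by themselves give closed-loop stability. The attaining systems have finite control sets and nonnegative utilities. Whether smaller bounds hold for smooth systems with continuous stabilizing policies is not settled here.
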